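# Rejected Information, Local Consistency and Belief Revision: Sharp Bounds for Finite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno [TARK 2019] introduced filtered belief revision, in which information is credible, allowable or rejected, and characterized the functions that arise in this way from basic AGM revision. We measure how close postulates on at most $k$ inputs can bring such a function to one that arises from *supplemented* AGM revision. Let the language have finitely many atoms, and suppose that a filtered function satisfies every sound postulate on at most $k$ inputs. (1) If $k\ge2$ and $r$ consistent belief-contravening propositions are rejected, then one supplemented AGM function accounts for all but at most $r/(2^{k+1}-2k-3)$ propositions. The constant is optimal for every $k\geq 2$. (2) If $k\ge4$ and the initial beliefs exclude $n$ states, then the largest possible number of exceptions is exactly $\lfloor 2^n/(2^{k+1}-1)\rfloor$. This second formula fails for $k=2$, and for $k=3$ we prove only that it is a lower bound. The same results hold for finite generalized choice structures.

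## 1 Introduction

In [5] Bonanno extended the correspondence between revealed preference and AGM belief revision [1, 4] to an agent who does not believe everything she is told. Credible information leads to revision, allowable information leads to contraction by its negation, and rejected information is ignored. The main results of [5] characterize the behavior obtained by filtering a *basic* AGM function in this way. Apart from extensionality, the characterizing conditions examine one item of information at a time.

It is natural to seek the same for *supplemented* AGM functions, which are those generated by a plausibility order, by adding conditions that compare several items. An instance of a supplementary AGM postulate compares two inputs, and the familiar postulates on $\phi$, $\psi$ and $\phi\vee\psi$ compare three. The strongest sound requirement on $k$ inputs is that any $k$ of the agent's responses be explained by a common plausibility order. We call this *$k$-consistency*.

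A distinctive feature of [5] is that the set of rejected propositions is essentially arbitrary. An agent may therefore reject just those items that would expose a cycle in her plausibility judgments, and so no fixed $k$ guarantees a single plausibility order. This raises two questions. How much information must she reject in order to conceal a given amount of incoherence? And how much incoherence can she conceal at all?

Let the *defect* be the least number of propositions that a plausibility order must leave unexplained. Let $n$ be the (finite) number of states that the agent initially rules out, and let $r$ be the number of non-empty sets of such states that she rejects. We prove that $k$-consistency implies

$$\text{defect}\le \frac{r}{2^{k+1}-2k-3}\quad(k\ge2),\qquad\qquad \text{defect}\le\left\lfloor\frac{2^n}{2^{k+1}-1}\right\rfloor\quad(k\ge4).$$

A single family of examples attains both bounds, for every $n$. Thus, for $k=2,3,4,5$, each unexplained response costs at least $1,7,21,51$ rejections, respectively. Postulates on four inputs leave unexplained at most one belief-contravening proposition in 31, however large the finite language, and no choice of sound postulates on four inputs guarantees a smaller fraction.

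Filtered revision generalizes credibility-limited revision [15]. It is developed further in [6], and Garapa [12] axiomatizes several classes of operators with the same three responses. Credible sets that lack a standard closure property also arise in recent work of Booth and Varzinczak [7].

The qualitative role of cycles is well known, and we claim no novelty for it. Rationalizability on an arbitrary domain amounts to the absence of revealed-preference cycles [18], and it is not enough to exclude short cycles [19]. Related obstructions in belief revision appear in [3, 10]. The earlier results closest to our upper bounds are Arrow's theorem that the weak axiom implies rationalizability on a full domain [2], and Caradonna's characterization of the domains on which this implication holds [8]. These results say when the defect must vanish. Ours bound it on every finite domain, and Arrow's theorem for finite sets is the case $k=2$, $r=0$.

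The defect is a version of the Houtman–Maks index [16]. Our first inequality also has a graph-theoretic relative: bounds on the feedback arc number of a digraph without short cycles in terms of its non-adjacent pairs [9, 11]. Those bounds count pairs and allow no ties, whereas we count events of all sizes and allow ties. We share with that work the strategy of splitting off a set of vertices and using induction. Our use of sets with smallest boundary is in the spirit of Hamidoune's connectivity method [14].

Section 2 states the result syntactically. Section 3 states it for generalized choice structures and gives the extremal example. The upper bounds are proved in the Appendix.

## 2 The syntactic statement

Let $\Phi$ be the set of formulas of a propositional language with finitely many atoms. Let $\Omega$ be the set of truth assignments, and write $\|\phi\|$ and $\|K\|$ for the sets of assignments that satisfy a formula $\phi$ and a set of formulas $K$. A *proposition* is a formula up to logical equivalence. Fix a consistent and deductively closed set $K$ of initial beliefs, and write $H+\phi$ for the deductive closure of $H\cup\{\phi\}$.

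A function $B^*_K:\Phi\to2^\Phi$ is a *basic AGM function* if, for every $\phi$, the set $B^*_K(\phi)$ is deductively closed, contains $\phi$, depends only on $\|\phi\|$, is consistent when $\phi$ is, and equals $K+\phi$ when $\neg\phi\notin K$. It is *supplemented* if, in addition, $B^*_K(\phi\wedge\psi)=B^*_K(\phi)+\psi$ whenever $\neg\psi\notin B^*_K(\phi)$.

For a total pre-order $\succsim$ let $\operatorname{best}(E)=\{\omega\in E:\omega\succsim\omega'\text{ for all }\omega'\in E\}$. We use the representation theorem of [13, 17]: the supplemented AGM functions are exactly the functions
$$\phi\mapsto\{\psi:\operatorname{best}(\|\phi\|)\subseteq\|\psi\|\},$$
where $\succsim$ is a total pre-order on $\Omega$ with $\operatorname{best}(\Omega)=\|K\|$.

**Definition 1** ([5]). A *credibility partition* divides $\Phi$ into sets $\Phi_C,\Phi_A,\Phi_R$, each closed under logical equivalence, with the tautologies in $\Phi_C$ and the contradictions in $\Phi_R$. The *filtering* of $B^*_K$ is given by
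$$B^\circ_K(\phi)=\begin{cases}B^*_K(\phi)&\text{if }\phi\in\Phi_C,\\ K\cap B^*_K(\phi)&\text{if }\phi\in\Phi_A,\\ K&\text{if }\phi\in\Phi_R.\end{cases}\tag{1}$$

By Proposition 1 of [5], the *filtered belief revision functions* are exactly the filterings of basic AGM functions. We regard the partition as part of the data of such a function.

**Definition 2.** A supplemented AGM function $B^*_K$ *matches* a filtered function $B^\circ_K$ at $\phi$ if (1) holds for $\phi$.

1. $B^\circ_K$ is *$k$-consistent* if, for every set of at most $k$ formulas, some supplemented AGM function matches it at all of them.
2. The *defect* of $B^\circ_K$ is the minimum, over supplemented AGM functions, of the number of propositions at which there is no match.

To relate this to postulates, fix $K$ and the partition. An instance of a postulate on $k$ inputs names formulas $\phi_1,\dots,\phi_k$ and restricts the tuple $(B^\circ_K(\phi_1),\dots,B^\circ_K(\phi_k))$ in some way. It is *sound* if all filterings of supplemented AGM functions satisfy it. A function is $k$-consistent precisely when it satisfies every sound restriction of this kind.

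**Proposition 1.** *Let $k\ge2$ and $n=|\Omega\setminus\|K\||$. For a filtered function based on $K$, let $r$ be the number of consistent rejected propositions $\phi$ with $\neg\phi\in K$.*

*(A) Every $k$-consistent filtered function has defect at most $r/(2^{k+1}-2k-3)$.*

*(B) If $k\ge4$, its defect is also at most $m=\lfloor2^n/(2^{k+1}-1)\rfloor$.*

*(C) For some credibility partition there is a $k$-consistent filtered function based on $K$ with defect $m$ and with $r=(2^{k+1}-2k-3)m$.*

In particular, postulates on $k$ inputs characterize the filterings of supplemented AGM functions whenever $r<2^{k+1}-2k-3$. Part (C) with $n=k+1$ shows that this threshold is exact. Proposition 1 is derived at the end of the next section.

## 3 Generalized choice structures

**Definition 3** ([5]). A *generalized choice structure* (GCS) consists of a non-empty set $\Omega$, disjoint families $\mathcal E_C,\mathcal E_A,\mathcal E_R\subseteq2^\Omega$ with $\Omega\in\mathcal E_C$ and $\varnothing\in\mathcal E_R$, and a function $f$ from their union to $2^\Omega$ such that

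1. $\varnothing\ne f(E)\subseteq E$ for $E\in\mathcal E_C$,
2. $f(E)\cap E\neq\varnothing$ for $E\in\mathcal E_A$,
3. $f(E)=f(\Omega)$ for $E\in\mathcal E_R$.

We assume that $\Omega$ is finite, and we call the events in $\mathcal E_C\cup\mathcal E_A$ *admitted*. Put $X=\Omega\setminus f(\Omega)$ and $n=|X|$. Let $r$ be the number of non-empty subsets of $X$ that are not admitted.

**Definition 4.** A *plausibility order* is a total pre-order on $\Omega$ with $\operatorname{best}(\Omega)=f(\Omega)$. It *explains* $E\in\mathcal E_C$ if $f(E)=\operatorname{best}(E)$, and it explains $E\in\mathcal E_A$ if $f(E)=f(\Omega)\cup\operatorname{best}(E)$. The GCS is *$k$-consistent* if every family of at most $k$ admitted events is explained by a single plausibility order. Its *defect* is the least number of admitted events that a plausibility order leaves unexplained.

For $k=1$ this is condition (B) of Proposition 2 of [5]. Basic-AGM consistency is therefore the first level of the hierarchy.

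**Proposition 2.** *Let $k\ge2$. A finite $k$-consistent GCS has defect at most $r/(2^{k+1}-2k-3)$. If $k\ge4$, its defect is also at most $\lfloor2^n/(2^{k+1}-1)\rfloor$.*

The proof is in the Appendix. The next proposition shows that neither bound can be improved.

**Proposition 3.** *Let $k\ge2$, let $\Omega$ be finite, and let $X\subsetneq\Omega$ have $n$ elements. Put $m=\lfloor2^n/(2^{k+1}-1)\rfloor$. There is a $k$-consistent GCS with $f(\Omega)=\Omega\setminus X$, in which every event is classified, that has defect $m$ and $r=(2^{k+1}-2k-3)m$.*

*Proof.* Put $g=k+1$ and $q=\lfloor n/g\rfloor$. Split $X$ into blocks $C_1,\dots,C_q$ of size $g$ and a remainder. Arrange each block in a circle and write $x^+$ for the successor of $x$.

Every event $E$ that meets $\Omega\setminus X$ is credible, with $f(E)=E\setminus X$. For non-empty $E\subseteq X$ we decide whether $E$ is admitted, and define $h(E)$, as follows.

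- If $E$ meets no block, it is admitted and $h(E)=E$.
- Otherwise, call the intersection of $E$ with the first block that it meets the *trace* of $E$. If the trace has the form $\{x\}$ or $\{x,x^+\}$, then $E$ is admitted and $h(E)=\{x\}$.

All other events are rejected. Each admitted $E\subseteq X$ may be declared either credible, with $f(E)=h(E)$, or allowable, with $f(E)=f(\Omega)\cup h(E)$.

A given non-empty subset of $C_j$ is the trace of $2^{n-jg}$ events, and
$$\sum_{j=1}^q2^{n-jg}=\frac{2^n-2^{n-qg}}{2^g-1}=m,$$
because $2^{n-qg}<2^g-1$. Each block has $2^g-1-2g$ rejected traces. This gives the stated value of $r$.

Choose one pair $\{x,x^+\}$ in each block. Order the block linearly along its circle, with $x^+$ most plausible and $x$ least plausible. Rank $f(\Omega)$ first, then the blocks in order, and then the remainder as one indifference class. This order explains every admitted event except the $m$ events whose trace is a chosen pair. So the defect is at most $m$. Given at most $g-1$ events, the pairs can be chosen to differ from all their traces. So the GCS is $k$-consistent.

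Conversely, fix $j$ and a set $U\subseteq X\setminus(C_1\cup\dots\cup C_j)$. No order explains all the $g$ events $\{x,x^+\}\cup U$ with $x\in C_j$, since it would rank every $x$ strictly above $x^+$. There are $m$ such families and they are pairwise disjoint. So the defect is at least $m$. ∎

The example does not depend on an irregular credible set. If all admitted subsets of $X$ are declared allowable, the credible events are simply those compatible with the initial beliefs.

**Remark.** The second bound of Proposition 2 is false for $k=2$. Let $X=\{a,b,c,d\}$, and let the admitted events be $\Omega$ and the six pairs in $X$, all credible. Let $f$ select $a$ from $\{a,b\}$, $b$ from $\{b,c\}$, $c$ from $\{c,a\}$, and both members of each pair that contains $d$. Any two pairs can be explained together. An order that ties $d$ with $0,1,2,3$ of the other states explains at most $2,2,1,0$ of the pairs without $d$, respectively. It therefore explains at most three pairs, and the defect is at least $3>\lfloor16/7\rfloor$.

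For $k=3$ we do not know the exact maximum. Since defect${}+r\le2^n-1$, Propositions 2 and 3 place it between $\lfloor2^n/15\rfloor$ and $(2^n-1)/8$.

*Proof of Proposition 1.* A filtered function determines a GCS on the set of truth assignments: classify $\|\phi\|$ as $\phi$ is classified, and put $f(\|\phi\|)=\|B^\circ_K(\phi)\|$. We have $\|K\cap B^*_K(\phi)\|=\|K\|\cup\|B^*_K(\phi)\|$. Hence, by the representation theorem, the two notions of $k$-consistency coincide, as do the two defects and the two values of $r$. Parts (A) and (B) follow from Proposition 2.

For (C), apply Proposition 3 with $X=\Omega\setminus\|K\|$. For $E=\|\phi\|$, let $B^*_K(\phi)$ be the set of formulas true throughout $f(E)\cap E$ if $E$ is admitted, and throughout $E$ otherwise. This is a basic AGM function, and its filtering determines the given GCS. ∎

## Appendix: Proof of Proposition 2

### A.1 Reduction to directed graphs

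Digraphs are finite and have no loops. We write $x\to y$ for an arc. We say that $x$ and $y$ are *tied*, written $x\sim y$, if both arcs between them are present. We say that $x$ *beats* $y$, written $x\rhd y$, if only $x\to y$ is present. Fix $g\ge3$ and consider the following condition, which is inherited by induced subgraphs:
$$\text{if }x\rhd y,\text{ then every path from }y\text{ to }x\text{ has at least }g-1\text{ arcs.}\tag{$*$}$$

A non-empty set $S$ of vertices is *coherent* if it has a non-empty subset $\operatorname{top}(S)$ such that each member of $\operatorname{top}(S)$ has an arc to every other member of $S$, and no arc leads from $S\setminus\operatorname{top}(S)$ to $\operatorname{top}(S)$. The other non-empty sets are *incoherent*.

If $u\in\operatorname{top}(S)$ and $w\in S\setminus\{u\}$, then either $w\in\operatorname{top}(S)$ and $w\sim u$, or $u\rhd w$. In particular, $\operatorname{top}(S)$ consists of those members of $S$ that no member of $S$ beats. We use these facts without comment.

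An *error* of a total pre-order on the vertices is a coherent set $S$ with $\operatorname{best}(S)\ne\operatorname{top}(S)$.

**Proposition 4.** *Let $G$ satisfy $(*)$ and have $n$ vertices and $i$ incoherent sets. There is a total pre-order whose number $e$ of errors satisfies $(2^g-2g-1)e\le i$ and, if $g\ge5$, also $(2^g-1)e\le2^n-1$.*

*Proof of Proposition 2 from Proposition 4.* Put $g=k+1$. By 1-consistency, every plausibility order explains all admitted events that meet $f(\Omega)$. Moreover, it explains an admitted $E\subseteq X$ exactly when $\operatorname{best}(E)=h(E)$, where $h(E)=f(E)\cap E$.

For distinct $x,y\in X$, put $x\to y$ if some admitted $E\subseteq X$ has $x\in h(E)$ and $y\in E$. An order that explains such a witness $E$ has $x\succsim y$, strictly if $y\notin h(E)$. By 2-consistency there is no arc from $E\setminus h(E)$ to $h(E)$. So every admitted $E\subseteq X$ is coherent with top $h(E)$, and $i\le r$.

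If $x\rhd y$, every witness $E$ for this arc has $y\notin h(E)$. A path from $y$ to $x$ with at most $k-1$ arcs would then give at most $k$ witnesses with no common explanation. So $(*)$ holds. Now take the pre-order of Proposition 4 and place $f(\Omega)$ above it. ∎

### A.2 Reduction to the choice of a first class

A non-empty set of vertices is *flat* if none of its members beats another. A *source component* is a strong component that no arc enters.

**Lemma 1.** *Let $g\geq 4$. A strongly connected digraph that satisfies $(*)$, is not flat and has at most $g$ vertices consists of $g$ vertices $v_0\to v_1\to\dots\to v_{g-1}\rhd v_0$, and only cyclically consecutive vertices are adjacent.*

*Proof.* Take $x\rhd y$ and a shortest path from $y$ to $x$. By $(*)$ it has $g$ vertices, so it covers the digraph. If $j>i+1$, there is no arc $v_i\to v_j$. An arc $v_j\to v_i$ would therefore mean $v_j\rhd v_i$, which forces $j-i=g-1$. ∎

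Let $T$ be flat. A coherent set $S$ that meets $T$ is a *hit* if $\operatorname{top}(S)=S\cap T$, and a *miss* otherwise. By flatness, the top of a miss contains a vertex outside $T$.

Choose $S$ uniformly among all sets that meet $T$, and let $\eta$ and $\mu$ be the probabilities of a hit and of a miss. Each vertex outside $T$ belongs to $S$ with probability $1/2$, independently of the others and of $S\cap T$. For any set $Q$ and any $u\notin T\cup Q$,
$$\Pr(u\in S,\ S\cap Q=\varnothing)=2^{-1-|Q|}\,\frac{1-2^{-|T\setminus Q|}}{1-2^{-|T|}}\le2^{-1-|Q|}.\tag{2}$$

We call $T$ *good* if $(2^g-2g)\mu+\eta\le1$ and, in case $g\ge5$, also $\mu\le2^{-g}$. The first inequality says that, among the sets that meet $T$, there are at least $2^g-2g-1$ incoherent sets for each miss.

**Lemma 2.** *Let $G$ be strongly connected, satisfy $(*)$ and not be flat. If $g=3$, or if $G$ has more than $g$ vertices, then $G$ has a good set.*

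*Proof of Proposition 4 from Lemma 2.* We use induction on $n$, the case $n=0$ being trivial. Let $H$ be a source component. We choose a non-empty $T\subseteq H$ and a pre-order on $T$, to be placed above all other vertices. Suppose that $s_0$ subsets of $H$ meet $T$, of which $e_0$ are errors and $i_0$ are incoherent. We require
$$(2^g-2g-1)e_0\le i_0\qquad\text{and, if }g\ge5,\qquad(2^g-1)e_0\le s_0.\tag{3}$$

- If $H$ is flat, take $T=H$ as one class. Then $e_0=0$.
- If $H$ is as in Lemma 1, its coherent subsets are the $g$ singletons and the $g$ adjacent pairs. Indeed, a larger one would consist of a top vertex and its two neighbors, and the predecessor would be in the top without being adjacent to the successor. Take $T=H$ with $v_0\succsim\dots\succsim v_{g-1}$, where $v_i$ and $v_{i+1}$ are indifferent exactly when they are tied. Then $e_0=1$, $i_0=2^g-2g-1$ and $s_0=2^g-1$.
- Otherwise take a good set of $G[H]$ as one class. Its errors are its misses, so (3) holds.

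If $S$ meets $T$ and is coherent, then $\operatorname{top}(S)\subseteq H$, and $S\cap H$ is coherent with the same top. So, among all subsets of $G$ that meet $T$, at most $2^{n-|H|}e_0$ are errors and at least $2^{n-|H|}i_0$ are incoherent. Multiply (3) by $2^{n-|H|}$ and add the inequalities that the induction hypothesis gives for $G-T$. ∎

It remains to prove Lemma 2.

### A.3 The case $g=3$

We must find a flat $T$ such that, among the sets meeting $T$, there are no more misses than incoherent sets. Let $W(u)$ be the set of vertices that beat $u$. Let $W$ be one of these sets of least size $d$, and put $T=\{u:W(u)=W\}$. Then $T$ is disjoint from $W$, and hence flat.

*Sets that meet $W$.* These have probability $1-2^{-d}$. If such a set $S$ is coherent, then its members in $T$ are not in the top, so $\operatorname{top}(S)\subseteq W$. A top vertex $u$ requires $S\cap W(u)=\varnothing$. By (2), these coherent sets have probability at most $d\,2^{-1-d}\le(1-2^{-d})/2$. So at least half of the sets that meet $W$ are incoherent.

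*Sets that avoid $W$.* If such a set $S$ is coherent, then $S\cap T\subseteq\operatorname{top}(S)$. For each miss $S$, choose $y\in\operatorname{top}(S)\setminus T$ and $x\in W(y)\setminus W$. The latter exists by the minimality of $d$. Note that $x\notin S$.

The set $S\cup\{x\}$ avoids $W$ and is incoherent. Otherwise its top would contain $S\cap T$, and hence $y$, which $x$ beats.

We claim that the map $S\mapsto S\cup\{x\}$ is injective. Suppose that $S_1\cup\{x_1\}=S_2\cup\{x_2\}$ with $S_1\ne S_2$. Then $x_1\ne x_2$, so $x_2\in S_1$. Since $x_1\rhd y_1$ and $x_2\rhd y_2$, we cannot have both $y_1=x_2$ and $y_2=x_1$. Assume that $y_2\ne x_1$, so that $y_2\in S_1$. The top of $S_1$ has at least two elements, so it contains some $p\ne x_2$, and $p\in S_2$. Then $y_2=p$ or $y_2\to p$, so $y_2\in\operatorname{top}(S_1)$. But $x_2\in S_1$ beats $y_2$, a contradiction.

Hence $T$ is good.

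### A.4 Estimates for $g\ge4$

From now on $g\ge4$ and $G$ is as in Lemma 2. We use the following notation.

- $Y$ is the set of vertices beaten by some vertex, and $Z$ is its complement.
- $N(u)$ consists of $u$ and the vertices tied with $u$.
- $D(u)$ is the set of vertices other than $u$ to which $u$ has no arc, and $d(u)=|D(u)|$.
- $L_j(x)$ is the set of vertices whose distance *to* $x$ is exactly $j$.

Three facts follow directly from $(*)$.

**(P1)** $N(u)$ is flat, and every vertex outside $N(u)$ with an arc into $N(u)$ belongs to $D(u)$.

**(P2)** If $x\rhd y$, then $L_0(x),\dots,L_{g-1}(x)$ are non-empty, and $L_0(x),\dots,L_{g-3}(x)\subseteq D(y)$.

**(P3)** $L_2(u),\dots,L_{g-2}(u)\subseteq D(u)$.

For flat $T$, let $\partial^\sim T$ be the set of vertices outside $T$ that are tied with some member of $T$. Let $\partial^\rhd T$ be the set of vertices that beat some member of $T$. The *entries* of $T$ are the pairs $(u,\sim)$ with $u\in\partial^\sim T$ and the pairs $(u,\rhd)$ with $u\in\partial^\rhd T$. The *cost* of $T$ is its number of entries. A vertex with two entries is *double* for $T$. Another consequence of $(*)$ is the following.

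**(P4)** If all distances between members of $T$ are at most $g-3$, then no vertex is double for $T$.

Let $\delta$ be the least cost of a flat set. Since $G$ is strongly connected and not flat, $\delta\ge1$. The cost of a singleton is its in-degree, so all in-degrees are at least $\delta$. In particular, $|N(u)|\ge\delta+1$ for $u\in Z$.

A coherent set $S$ *uses* the entry $(u,\sim)$ if $u\in\operatorname{top}(S)$ and $u$ is tied with a member of $S\cap T$. It uses $(u,\rhd)$ if $u\in\operatorname{top}(S)$ and $u$ beats a member of $S\cap T$. Every miss uses an entry. An entry $\varepsilon$ *excludes* a vertex if no set that uses $\varepsilon$ contains that vertex. If $a(\varepsilon)$ is the number of excluded vertices, then (2) gives
$$\mu\le\sum_\varepsilon2^{-1-a(\varepsilon)}.\tag{4}$$

**(P5)** Every entry at $u$ excludes $D(u)$. In addition, $(u,\rhd)$ excludes $N(u)\setminus\partial^\rhd T$, and $(u,\sim)$ excludes the disjoint sets
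$$P=\{t\in T:u\rhd t\}\qquad\text{and}\qquad Q=N(u)\setminus(T\cup\partial^\sim T).$$
These additional sets are disjoint from $D(u)$.

Indeed, if $S$ uses $(u,\rhd)$, then a member of $S\cap T$ lies outside the top, so $\operatorname{top}(S)\subseteq\partial^\rhd T$. If $S$ uses $(u,\sim)$, then a member of $T$ lies in the top. So $\operatorname{top}(S)\subseteq T\cup\partial^\sim T$ and, by flatness, $S\cap T\subseteq\operatorname{top}(S)$.

**Lemma 3.** *(a) There is a flat set $T_0$ of cost $\delta$ such that every entry at a vertex $u\in Z$ excludes at least $d(u)+2$ vertices.*

*(b) If $u\in Z$ is double for a flat set of cost $\delta$, then $(u,\sim)$ excludes at least $d(u)+2$ vertices.*

*Proof.* Let $T$ have cost $\delta$ and an entry $(u,\sim)$ with $u\in Z$. Take $P$ and $Q$ as in (P5). The set $T'=(T\setminus P)\cup\{u\}$ is flat and has no entry at $u$. Each of its entries is either an entry of $T$ or has the form $(w,\sim)$ with $w\in P\cup Q$. If $u$ is double, this gives $\delta\le\delta-2+|P|+|Q|$, which proves (b).

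For (a), call a flat set of cost $\delta$ a candidate, except that if some such set is contained in $Z$, then only those contained in $Z$ are candidates. Let $T=T_0$ be a candidate that maximizes $|T\cap Z|$.

If $|P|+|Q|\le1$ for an entry $(u,\sim)$ with $u\in Z$, then $T'$ is a candidate with one more element of $Z$. This is impossible.

If there is an entry $(u,\rhd)$ with $u\in Z$, then $T\not\subseteq Z$, so no subset of $Z$ has cost $\delta$. Hence $u$ has in-degree at least $\delta+1$, and $|N(u)|\geq\delta+2$. Therefore $|N(u)\setminus\partial^\rhd T|\ge2$. ∎

**Lemma 4.** *(a) If $y\in Y$, then $d(y)\ge\delta+g-3$.*

*(b) If $g=4$, then $d(u)\ge\delta/2$ for all $u$.*

*(c) If $g\ge5$, then $d(u)\ge\delta+g-5$ for all $u$. If moreover $\delta\le4$, then $d(u)\ge\delta+g-4$.*

*Proof.* Part (a) follows from (P2) and $|L_1(x)|\ge\delta$. Part (b) follows from (P1), since $N(u)$ has cost at most $2d(u)$.

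For (c), let $F$ be the set of vertices outside $N(u)$ with an arc into $N(u)$. By (P1) and (P4), $F\subseteq D(u)$ and $|F|\ge\delta$. Call a vertex a *winner* if it beats some vertex.

If $u$ is a winner, then $F\subseteq L_1(u)\cup L_2(u)$. By (P2) and (P3), the layers $L_3(u),\dots,L_{g-2}(u)$ supply $g-4$ further members of $D(u)$.

Suppose that $u$ is not a winner, so that $D(u)$ is the complement of $N(u)$. Let $x$ be any winner, write $L_i=L_i(x)$, and let $u\in L_j$. Then
$$N(u)\subseteq L_{j-1}\cup L_j\cup L_{j+1},\qquad F\subseteq L_0\cup\dots\cup L_{j+2}.$$
If $j\ge3$, then $N(u)$ is disjoint from $L_1$ and from at least $g-4$ other non-empty layers, so $d(u)\ge\delta+g-4$. If $j\in\{1,2\}$, then $F$ and the layers $L_{j+3},\dots,L_{g-1}$ give $d(u)\ge\delta+g-3-j$.

This proves the first bound. It also proves the second, unless the distance from $u$ to every winner is exactly 2. In that case $N(u)$ contains no winner, so every winner is tied with a member of $N(u)$. As no vertex is double for $N(u)$, it follows that $N(u)\subseteq Z$.

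If all winners are beaten, they contain a $\rhd$-cycle, which has at least $g$ vertices. Then $d(u)\ge g\ge\delta+g-4$. Otherwise choose the winner $x$ in $Z$. The set $N(u)\cup\{x\}$ is contained in $Z$, so it is flat and has no double vertex. Hence at least $\delta$ outside vertices have arcs into it, and they all lie in $L_0\cup\dots\cup L_4$. Together with $x$ and $L_5,\dots,L_{g-1}$, they give $d(u)\ge\delta+g-4$. ∎

**Lemma 5.** *Let $b\ge1$ be an integer. If $d\ge b$ on $Y$ and $d\ge b-1$ on $Z$, then $\eta\le(b+2)2^{-b-1}$ for every flat $T$.*

*Proof.* List $T$ as $t_1,\dots,t_s$ in order of non-decreasing distance from $Y$. Consider the hits $S$ whose first element in this list is $t_i$. They avoid $t_1,\dots,t_{i-1}$ and $D(t_i)$.

If $t_i\in Z$, let $p$ be its predecessor on a shortest path from $Y$. Then $p\sim t_i$, so $p\notin D(t_i)$. These hits also avoid $p$, since otherwise $p$ would be an earlier member of $\operatorname{top}(S)=S\cap T$.

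In either case they contain $t_i$ and avoid $\max(i-1,b)$ specified vertices. Hence
$$(1-2^{-s})\,\eta\le\sum_{i=1}^s2^{-\max(i,\,b+1)}.$$
If $s\le b+1$, the sum is $s2^{-b-1}$, and $s\le(s+1)(1-2^{-s})$. If $s>b+1$, the sum is $(b+2)2^{-b-1}-2^{-s}$. In both cases it is at most $(b+2)2^{-b-1}(1-2^{-s})$. ∎

By Lemma 4 we may always take $b=g-2$, which gives $\eta\le2g\,2^{-g}$. Consequently,
$$\text{every flat set with }\mu\le2^{-g}\text{ is good.}\tag{5}$$

**Lemma 6.** *Let $\delta\in\{2,3\}$ and $|L_1(x)|=\delta$. Then $|L_2(x)|\ge2$, with the following possible exception: $g=4$, $\delta=2$, $L_1(x)=\{w,w'\}$ and $L_2(x)=\{z\}$, where $w\sim x\sim w'$, $z\sim w$, $z\rhd w'$, and $w,w'$ are not adjacent.*

*Proof.* Let $M$ be a source component of the subgraph induced on $\{x\}\cup L_1(x)$. It has at most four vertices. If it has four, then $x$ is adjacent to the other three. By Lemma 1, $M$ is therefore flat. It follows that all distances within $M$ are at most 2.

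All entries of $M$ are at vertices of $L_2(x)$. If $|L_2(x)|\le1$, then $\delta=2$ and $L_2(x)=\{z\}$ with $z$ double, so $g=4$ by (P4). Say $z\sim w$ and $z\rhd w'$, where $w,w'\in M$. Neither of them is $x$. By $(*)$ there is no arc $w'\to w$. As $M$ is flat and strongly connected, $w$ and $w'$ are not adjacent and both are tied with $x$. ∎

### A.5 The case $g\ge4$, $\delta=1$

The set $T_0$ has one entry. If it excludes at least $g-1$ vertices, then $T_0$ is good by (4) and (5). Otherwise, by Lemmas 3 and 4, the entry is at a vertex $y\in Y$ with $d(y)=g-2$.

Let $x\rhd y$. By (P2), the layers $L_j(x)$ with $j\le g-3$ are singletons $\{x_j\}$, and their union is $D(y)$. The set $\{x\}$ has one entry, at $x_1$.

This entry excludes every $z\in L_j(x)$ with $2\le j\le g-1$. Indeed, $z$ has no arc to $x$, so it cannot be in the top of a set that uses the entry. Nor can $x_1$ beat $z$, because there is a path from $z$ to $x_1$ with $j-1$ arcs.

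So $\{x\}$ is good unless $L_j(x)$ is a singleton $\{x_j\}$ for every $j\le g-1$. In that case $y\ne x_{g-2}$ by $(*)$, and $x_{g-2}\notin D(y)$. So $y\to x_{g-2}$, and $y=x_{g-1}$ by $(*)$. Since $G$ has more than $g$ vertices, there is some $w\in L_g(x)$. We have $w\to y$ and $w\notin D(y)$, so $w\sim y$.

Let $T$ be a source component of the subgraph induced on $\{x_0,\dots,x_{g-2}\}$. It is flat by Lemma 1, and the only arc that enters it is $y\to x_{g-2}$. Its single entry excludes $D(y)$ and, by (P5), also $w$. These are $g-1$ vertices, so $T$ is good.

### A.6 The case $g\ge5$, $\delta\ge2$

We show that $T_0$ is good. If $\delta\ge4$, then by Lemmas 3 and 4 every entry excludes at least $\delta+g-3$ vertices. So $\mu\le\delta2^{2-\delta-g}\le2^{-g}$.

If $\delta\in\{2,3\}$, then every entry excludes at least $\delta+g-2$ vertices. For entries at $Z$ this follows from Lemmas 3 and 4. For an entry at $y\in Y$, take $x\rhd y$. By Lemma 6, either $|L_1(x)|>\delta$ or $|L_2(x)|\ge2$. Since $g-3\geq2$, (P2) gives $d(y)\ge\delta+g-2$. So $\mu\le\delta2^{1-\delta-g}\le2^{-g}$.

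In both cases (5) applies. This completes the proof of Proposition 2 for all $k\ne3$.

### A.7 The case $g=4$, $\delta\ge2$

We need a flat set with $8\mu+\eta\le1$. By (5), it suffices that $\mu\le1/16$.

**Case 1: $\delta\le3$ and $d(y)=\delta+1$ for some $y\in Y$.** Let $x\rhd y$ and write $L_j=L_j(x)$. Then $D(y)=\{x\}\cup L_1$ and $|L_1|=\delta$. Also $y\notin L_0\cup L_1\cup L_2$.

No $w\in L_1$ has an arc to $y$. Otherwise $w\rhd y$, so that $D(y)=\{w\}\cup L_1(w)$ as well. Then $x\sim w$, and by (P4) the set $\{x,w\}$ has cost $\delta-1$, which is impossible.

The entry of $\{x\}$ at a vertex $w\in L_1$ therefore excludes $y$. It also excludes every vertex outside $\{x\}\cup L_1$ whose distance to $w$ is at most 2, since such a vertex can neither be in the top nor be beaten by $w$. If $w\sim x$, then $x$ is in the top, and by (P3) all of $L_2$ is excluded.

*Case 1a: $|L_2|\ge2$.* Take $T=\{x\}$. The entry at each $w\in L_1$ excludes two members of $L_2$. This was just noted for $w\sim x$. If $w\rhd x$, then $w$ has at least $\delta$ in-neighbors, all in $L_1\cup L_2$. Either two of them lie in $L_2$, or every other member of $L_1$ has an arc to $w$. In the latter case every member of $L_2$ has distance at most 2 to $w$.

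Thus each entry excludes three vertices outside $\{x\}\cup L_1$. As $|L_1|\le3$, we can list $L_1$ as $w_1,\dots,w_\delta$ so that no vertex beats an earlier one. If a coherent set contains $x$ and meets $L_1$, then its top lies in $\{x\}\cup L_1$. Its first $w_i$ is beaten by no top vertex, and so belongs to the top. Hence
$$\mu\le\sum_{i=1}^\delta2^{-i-3}=\frac{1-2^{-\delta}}8,\qquad\eta\le2^{-\delta},$$
and $T$ is good.

*Case 1b: the exception of Lemma 6 occurs.* Each entry of $\{x\}$ excludes $y$, $z$ and the other one of $w,w'$. Neither $x$ nor $w'$ has an arc to $z$. So an in-neighbor of $z$ other than $w$ and $y$ would be a fourth vertex excluded by both entries, giving $\mu\le1/16$.

If there is no such vertex, take $T=\{x,w,z\}$. This set is flat, and the only arcs that enter it are $w'\to x$ and $y\to z$. A miss $S$ has either $S\cap T=\{x\}$, $w'\in S$ and $y\notin S$, or $S\cap T=\{z\}$, $y\in S$ and $w'\notin S$. So $\mu\le2/28$.

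A hit does not contain both $x$ and $z$, which leaves five of the seven possible sets $S\cap T$. It avoids $w'$ if it contains $x$ or $w$, and it avoids $y$ if it contains $z$. So $\eta\le5/14$, and $8\mu+\eta\le13/14$.

**Case 2: Case 1 does not hold.** Then every $y\in Y$ has $d(y)\ge\max(4,\delta+1)$, and $d(y)\ge5$ if $\delta\ge3$.

*Case 2a: $\delta\ge5$.* Each entry of $T_0$ excludes at least $\lceil\delta/2\rceil+2$ vertices, so $\mu\le\delta2^{-3-\lceil\delta/2\rceil}\le3/32$. Lemma 5 with $b=4$ gives $\eta\le3/16$. So $T_0$ is good.

*Case 2b: $\delta\in\{2,4\}$ and $d>\delta/2$ on $Z$.* Each entry of $T_0$ excludes at least four vertices if $\delta=2$, and at least five if $\delta=4$. So $\mu\le1/16$.

*Case 2c: $\delta=3$, or $\delta=4$ and $d(v)=2$ for some $v\in Z$.* If $\delta=3$, take $T=T_0$. An entry at $Z$ contributes at most $2/64$ to (4), and an entry at $Y$ at most $1/64$.

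If $\delta=4$, take $T=N(v)$. It has cost 4, and both members of $D(v)$ are double. For such a vertex $u\in Z$, the entry $(u,\sim)$ excludes at least four vertices by Lemma 3(b). The entry $(u,\rhd)$ excludes at least $d(u)+|N(u)|-2\ge5$ vertices by (P5). So $u$ contributes at most $3/64$ in total. A double vertex in $Y$ contributes at most $2/64$.

For either value of $\delta$, suppose first that some entry is at $Y$. Then $\mu\le5/64$, and Lemma 5 with $b=3$ gives $\eta\le5/16$. If no entry is at $Y$, then $\mu\le6/64$, and at least two members of $Z$ lie outside $T$. Hits avoid both of them, because a member of $Z$ is in the top of every coherent set that contains it. So $\eta\le1/4$. In each case $T$ is good.

*Case 2d: $\delta=2$ and $d(v)=1$ for some $v\in Z$.* Take $T=N(v)$ and let $D(v)=\{w\}$. Then $T$ has cost 2 and $w$ is double. If $w\in Y$, then $d(w)\geq4$. If $w\in Z$ and $d(w)\ge2$, then Lemma 3(b) and (P5) apply. In both situations each entry excludes at least four vertices, and $\mu\le1/16$.

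There remains the case $w\in Z$, $d(w)=1$. Since $v\in Z$ and $v$ has no arc to $w$, we have $D(w)=\{v\}$. So $v$ is double for $N(w)$, and it beats some $p$ with $p\sim w$. This $p$ is outside $T$ and has no arc into $T$. Hence every miss contains $w$ and avoids $p$.

Suppose that $w$ is tied with $\alpha\ge1$ members of $T$ and beats $\beta\ge1$ members. The vertex $v$ is in neither group. For a miss $S$, the set $S\cap T$ is contained in one of the two groups. Since $2^\alpha+2^\beta-2\le2^{\alpha+\beta-1}$,
$$\mu\le\frac14\cdot\frac{2^\alpha+2^\beta-2}{2^{\alpha+\beta+1}-1}\le\frac1{14}.$$
Fix one vertex from each group. By $(*)$ they are not tied, so no hit contains both. Hits also avoid $w\in Z$. Hence $\eta\le\frac12\cdot\frac34$, and $8\mu+\eta\le\frac47+\frac38<1$.

By Lemma 4(b) these cases are exhaustive. This proves Lemma 2, and with it Propositions 4 and 2. ∎
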